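# Exponentially small discrimination in online markets: Forward-looking employers and the design of referrals

Claude

*Autonomous unpublished manuscript*

## Abstract

An online platform chooses which candidates an employer sees, but not whom she hires. We ask how much discrimination this instrument can remove. We use the continuum market of Monachou and Ashlagi, where agents stay for $K$ periods and employers combine reviews with biased priors about minority workers. We make one behavioral change: employers maximize their undiscounted lifetime payoff.

We give a matching policy, without payments or exclusion, under which the expected number of hiring decisions altered by bias in an employer's lifetime is at most $e^{-cK}$ for large $K$. The welfare gap between groups obeys the same bound. The platform must commit to the policy and know how the unbiased market behaves. It needs no information about bias levels, and every employer may be biased.

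When biased and unbiased employers coexist, no policy based on past referrals and hiring decisions achieves fewer than $e^{-CK}$ altered decisions, even with payments. Under uniform matching, no such payment scheme makes their number vanish. For taste-based bias within one market segment, we find the threshold for success and the exact optimal exponent.

## 1 Introduction

Discrimination on online platforms is well documented [10]. Reviews weaken it over time [4, 9, 19], but a worker has to be hired before he can be reviewed. A platform that wants equal treatment from the first day needs another tool, and the one it controls most directly is the matching.

Monachou and Ashlagi [21] introduced a model in which to study this tool. Their directed matching (DM) policy learns which employers discriminate and steers minority workers away from them. They show that DM narrows the welfare gap, without quantifying by how much. Like the market sorting described by Becker [3], DM relies on a supply of unbiased employers, and it leaves the conduct of the others unchanged.

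We show that matching can change that conduct when employers look ahead. Our policy, *persistent matching* (PM), runs in the opposite direction to DM: it keeps referring minority candidates to an employer until she has hired a target number of them. Rejecting a good minority candidate then only brings another minority candidate. The cost that she attaches to minority hires becomes sunk, and she selects on merit. An unbiased employer is indifferent between the groups, so the policy does not affect her choices.

There is one way to resist. A biased employer can abandon the target and accept a stream of minority candidates, whom she treats as she pleases. The design must rule this out for unknown bias levels and any minority share. It must also clear a market in which reviews are endogenous.

Our first three results concern employers who do not discount and policies that condition on past referrals and hiring decisions. Call a decision *distorted* if an unbiased, myopic employer would have decided otherwise.

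1. **Discrimination can be made exponentially small.** A platform that knows the unbiased market can hold the expected number of distorted decisions per employer, and the welfare gap, below $e^{-cK}$. One policy does this for every distribution of the belief-based bias of [21] (Theorem 3).
2. **This order is optimal, and payments cannot replace matching.** Suppose biased and unbiased employers coexist, and allow arbitrary fines and subsidies. The expected number of distorted decisions is at least a constant under uniform matching, at least $c/K$ if referrals ignore conduct, and at least $e^{-CK}$ in general (Theorems 1 and 2).
3. **Taste-based bias has a sharp threshold.** In a single segment, where employers share one bias and the platform chooses only the candidate's group, we locate the transition between linear and exponentially small distortion. We also compute the optimal exponent (Theorem 4).

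Finally, we give a rule that needs no knowledge of employers' preferences and allows discounting. For workers with a fixed discount factor below one, its welfare gap vanishes as employers become patient and long-lived. It equalizes hiring standards across groups, though not at the unbiased level (Theorem 5).

**Related literature.** The closest work is [21], which builds on the large market of Johari, Kamble and Kanoria [17]. Che, Kim and Zhong [6] study discrimination generated by ratings-guided search. Smit and Santos [22] show numerically that adjusting the demographics of search results can offset biased ratings. We know of no published rate at which matching reduces discrimination in the model of [21].

The idea that a quota makes an additive bias irrelevant is due to the literature on linked decisions; see Jackson and Sonnenschein [16] and Frankel [12, 13]. There the decision problems are exogenous, so sampling noise typically forces errors in a fraction of order $K^{-1/2}$ of them [2]. Here the designer chooses which problem comes next, and the number of referrals absorbs the noise. This produces the exponential rate.

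Other work constrains the selector directly [5, 7, 15, 18] or changes the composition of the candidate pool [11]. Our employers may always hire or reject freely. Our proofs use a comparison with hindsight, as in the multisecretary problem [1], and the reservation-value logic of sequential search [20].

## 2 Model

A unit mass of workers and a unit mass of employers arrive in each period. Everyone stays for $K$ periods and meets one partner per period.

**Workers and reviews.** A worker belongs to the minority group $B$ with probability $\rho_B=\rho\in(0,1)$, and to the majority group $A$ with probability $\rho_A=1-\rho$. His skill $Q\in\{H,L\}$ is hidden and independent of his group $g$. Let $\lambda_g^Q>0$ be the arrival masses. His group is public, as is his *record* $\Omega$, which lists the outcomes of his past meetings.

A hire gives the employer utility $Z+\mathbf 1_{\{Q=H\}}+Z'$. She privately observes $Z$ before deciding, and the mean-zero term $Z'$ is realized afterwards. All shocks are independent, with the same laws in every meeting. A hire is reviewed with probability $\eta\in(0,1]$, and the review is good if this utility is nonnegative.

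**Social bias.** Suppose a record contains $n$ reviews, of which $G$ are good. An unbiased employer estimates the worker's skill by

$$q(\Omega)=\frac{G+G_0}{n+N_0},\qquad 0<G_0<N_0. \tag{1}$$

Each employer has a private bias level $\beta\in[0,1]$ and replaces $G_0$ by $\beta G_0$ for minority workers. Write $X=Z+q(\Omega)$. Her perceived gain from hiring is $X$ for a majority worker and $X-r_n$ for a minority worker, where

$$r_n=\frac{(1-\beta)G_0}{n+N_0}<1. \tag{2}$$

We use a version of the richness assumption of [21] that holds uniformly over records.

**Assumption 1.** *The shock $Z$ is supported on $[\underline z,\bar z]$, with $\underline z<-1$ and $\bar z>0$. Its density there lies between $\underline f>0$ and $\bar f$. Moreover, $\mathbb P(Z'\ge-\underline z)>0$ and $\mathbb P(Z'<-\bar z-1)>0$.*

Consequently there are constants $\underline p,c_0,C_0>0$ such that, at every record, both $\{X\ge0\}$ and $\{X<0\}$ have probability at least $\underline p$, and

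$$c_0\min\{|\theta|,1\}\le \mathbb P(X\text{ lies between }0\text{ and }\theta)\le C_0\min\{|\theta|,1\}\quad\text{for all }\theta. \tag{3}$$

**Policies and equilibrium.** As in [21], an employer's history lists the records and groups of her candidates and her hiring decisions. We let it include public lotteries too. The platform commits to a *referral rule*, which maps this history to a distribution over the next candidate's record and group. It does not condition on messages or on the reviews that she writes. In Section 3 only, we also allow payments that depend on her history.

An employer maximizes the expected sum of her perceived gains over her $K$ periods, plus any payment. In a *steady-state equilibrium*, employers act optimally, all masses are constant over time, and the demand for each record and group equals its supply.

Under *uniform matching* (UM), candidates are drawn uniformly from the market. An employer's decisions then have no effect on her future, so she behaves exactly like the myopic employers of [21].

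**Measuring discrimination.** *Fair play* hires if and only if $X\ge0$. The *benchmark market* is the one in which everybody plays fairly. A decision is *distorted* if it differs from fair play. Let $\Delta$ be the expected number of distorted decisions in an employer's lifetime, averaged over employers.

For $\delta\in(0,1]$, let $W_Q^g$ be a worker's expected number of hires, with a hire at age $k$ weighted by $\delta^{k-1}$. Let $W_Q^\circ$ be its benchmark value. The *discrimination gap* is $d(Q,K)=W_Q^A-W_Q^B$.

**Lemma 1.** *In every steady-state equilibrium, $|W_Q^g-W_Q^\circ|\le K\Delta/\lambda_g^Q$.*

The gap can also vanish by cancellation, if some employers favor the minority while others disfavor it. We therefore state the lower bounds for $\Delta$.

## 3 Limits of screening and of payments

If all employers are myopic and share one bias level, they are interchangeable. Every matching policy then gives workers the same outcomes as UM. A guarantee for all populations must therefore work through incentives.

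The obvious incentive is money. Call a referral rule *passive* if its lotteries and candidates are drawn independently of the employer's decisions. Both results in this section assume two employer types of positive mass: type $N$ with $\beta=1$, and type $D$ with a fixed $\beta<1$. The platform may know every parameter. The constants do not depend on $K$, the rule or the payments.

**Theorem 1.** *There is $c>0$ such that, with arbitrary payments, every steady-state equilibrium of a passive rule has $\Delta\ge c/K$. Under UM, $\Delta\ge c$.*

A subsidy large enough to correct type $D$ makes type $N$ hire too often. The platform needs a reward whose value grows with the employer's bias, and relief from future minority referrals is such a reward. The next theorem limits what any reward can achieve.

**Theorem 2.** *There is $C<\infty$ such that, for every referral rule and arbitrary payments, every steady-state equilibrium has $\Delta\ge e^{-CK}$.*

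## 4 Policy design: Persistent matching

We now attain the order in Theorem 2 without payments. For a value $X$ and a bias $r>0$, define

$$p=\mathbb P(X\ge0),\qquad \kappa=\frac{\mathbb E\min\{X^+,r\}}{r}=\frac1r\int_0^r\mathbb P(X>x)\,dx\le p,$$

and set $\kappa=p$ when $r=0$.

Compare an employer's payoff with what she would earn from majority candidates only. Hiring fairly from a representative stream costs her $\rho pr$ per period. Facing only minority candidates, and hiring as she likes, costs her $\kappa r$ per period. She prefers the former when $\kappa>\rho p$.

This inequality holds for workers with many reviews, because $r_n$ is then small. It can fail for newcomers. PM therefore bundles newcomers with more experienced workers.

**Segments and pools.** Let $\rho'=(1+\rho)/2$. The policy uses an integer $n_0$ and a margin $\varepsilon=e^{-c_1K}$, both fixed in the proofs without reference to bias levels. Let $\mu^\circ(\Omega)$ be the benchmark probability that a worker of age $k$ has record $\Omega$, and put

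$$\pi(\Omega)=(1-k\varepsilon)\mu^\circ(\Omega).$$

*Segment* $n$ consists of the records with $n$ reviews and has total weight $\pi_n$. A draw from a segment selects a record in proportion to $\pi$. Let $p_n$ and $\kappa_n$ be the values of $p$ and $\kappa$ for such a draw, with bias $r_n$.

Segments $0,\dots,n_0$ form one *pool*. Every other segment is a pool by itself. In a pool $\mathcal P$ of total weight $\pi(\mathcal P)$, put $w_n=\pi_n/\pi(\mathcal P)$.

**The PM policy.**

1. *Assignment.* An arriving employer is publicly assigned to pool $\mathcal P$ with probability $\pi(\mathcal P)/K$. With the remaining probability she joins the *reserve*.
2. *Schedule.* Her life in a pool begins with one block of $\ell_n=\lfloor\rho'w_nK\rfloor$ periods for each of its segments, in increasing order. Each later period is independently assigned to segment $n$ with probability proportional to $w_nK-\ell_n$. In every period, the candidate's record is a fresh draw from the scheduled segment.
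3. *Targets.* The target $M_n$ is $\rho p_nw_nK$, randomly rounded to an adjacent integer so as to preserve its mean.
4. *Referrals.* In block $n$ she sees minority candidates until she has hired $M_n$ of them. In all other periods she sees majority candidates, unless she has defaulted.
5. *Default.* If a block ends with its target unmet, all her later candidates are minority workers.
6. *Reserve.* Each referral is filled at random from the non-reserve workers with the required record and group. Workers left over join the reserve permanently. The reserve is matched uniformly.

An employer's conduct affects the groups of her candidates but never their records. The inputs $\mu^\circ$ and $p_n$ are determined by the careers of majority workers under UM.

**Lemma 2.** *Consider a pool with $\min_n w_n\ge\underline w>0$. Suppose that an employer's biases $r_n\in[0,1]$ satisfy*

$$\sum_n w_nr_n(\kappa_n-\rho'p_n)\ge s\max_n r_n \tag{4}$$

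*for some $s>0$. For all large $K$, with probability at least $1-e^{-cK}$, her optimal strategy makes no distorted decision and meets every target. The constant $c>0$ and the required size of $K$ depend only on $s,\underline w,\rho,\underline p,\bar f$.*

The proof shows more. Outside an event of exponentially small probability, she would play fairly even if she knew all future values in advance.

**Lemma 3.** *There are $n_0$ and $s,\underline w>0$ such that, for all large $K$ and all $\varepsilon\le1/(4K)$, every pool satisfies the hypotheses of Lemma 2 for every $\beta\in[0,1]$.*

This step uses the way reviews erode bias. The incentive that segment $n$ supplies is of order $r_n$, and the temptation it creates is of order $r_n^2$. By (2), the first series diverges and the second converges.

**Theorem 3.** *There are $c>0$ and $K_0$, depending only on $\rho$ and the primitives of the benchmark market, with the following property. For every $K\ge K_0$ and every distribution of bias levels on $[0,1]$, PM has a unique steady-state equilibrium. In it,*

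$$\Delta\le e^{-cK},\qquad |W_Q^g-W_Q^\circ|\le e^{-cK},\qquad |d(Q,K)|\le e^{-cK}$$

*for both groups, both skill levels and all $\delta\in(0,1]$.*

Both groups thus obtain their benchmark welfare up to an exponentially small error. This holds even if every employer has $\beta=0$.

## 5 Extensions

### 5.1 Taste-based social bias

A taste for discrimination does not fade with reviews, and a strong enough taste can defeat any choice of the candidates' groups. We determine the boundary within a single segment.

Values are i.i.d. from a fixed bounded distribution that satisfies (3), with $p\in(0,1)$. All employers have the same bias $r>0$, of any size. The platform chooses only the group of each candidate and makes no payments.

Call a rule *balanced* if, under optimal play, the expected number of minority referrals is within $2/p$ of $\rho K$. This is market clearing up to rounding. Let $\Delta_K^*$ be the infimum of $\Delta$ over balanced rules, which may depend on $r$. Write $\mathrm{KL}(a,p)$ for the Kullback–Leibler divergence between Bernoulli laws.

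**Theorem 4.** *(i) If $\kappa<\rho p$, then $\Delta_K^*\ge(\rho p-\kappa)K-2$.*

*(ii) If $\kappa>\rho p$, then $\Delta_K^*=e^{-(I+o(1))K}$, where*

$$I=\min_{0\le a\le\rho p}\ \frac{\kappa-\rho p}{\kappa-a}\,\mathrm{KL}(a,p)>0.$$

*One rule attains this exponent for every such $r$: refer minority candidates until $\lceil\rho pK\rceil$ are hired, and majority candidates afterwards.*

For example, let $X$ be uniform on $[-1,1]$ and let $r=1$. Under UM, no minority worker is ever hired. Here $p=1/2$ and $\kappa=1/4$, so case (ii) applies whenever $\rho<1/2$.

### 5.2 Unknown preferences and impatient employers

Return to the full market and allow finitely many employer types. Each type has its own shock distributions, its own discount factor $\gamma\in[0,1]$, and its own bias $r(\Omega)\in[-R,R]$. The bias may depend on the record in any way.

In place of Assumption 1, suppose that $Z$ is bounded with density at most $\bar f$. Suppose also that each type, acting myopically, would hire every candidate with probability at least $\underline p$. Given the shocks and the worker's skill, reviews remain independent of group.

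Under *like-for-like matching* (LM), each arriving employer is attached for life to one record, chosen in proportion to its mass. After a rejection, she sees another worker with that record and from the same group. New employers, and those who have just hired, draw uniformly from the remaining workers with that record.

**Theorem 5.** *LM has a steady-state equilibrium. In every such equilibrium and for every $\delta<1$,*

$$|d(Q,K)|\le\frac{C}{(1-\delta)^2}\Big(\frac1K+\mathbb E[1-\gamma]\Big),$$

*where the expectation is over types and $C$ depends only on $R,\bar f,\underline p$.*

Under LM, a patient employer applies roughly her average bias to both groups. Unlike PM, the rule need not restore the benchmark.

## 6 Conclusion

With forward-looking employers, referrals alone reduce belief-based discrimination to $e^{-\Theta(K)}$ distorted decisions per employer. The platform never has to identify who discriminates.

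The exponential rate relies on commitment, known lifetimes, no employer discounting and exact knowledge of the benchmark. Our policies, like DM, use group labels. They also assign employers to narrow sets of records, which may be difficult in a thin market. They do not correct bias in the reviews themselves. It remains open what can be achieved when a large, unidentified share of the biased employers is myopic.

## Appendix

Appendix A records basic facts about steady states and optimal hiring. Appendices B and C prove the results of Sections 3 and 4. Appendix D collects auxiliary lemmas, and Appendix E proves the extensions.

## A Large Markets

### A.1 Steady-state accounting

As in [21], masses evolve according to their expectations. One unit cohort arrives on each side per period. In a steady state, the mass of meetings of any given kind per period therefore equals their expected number in an employer's life. It also equals their expected number in a worker's life.

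**Proof of Lemma 1.** A worker of group $g$ and skill $Q$ ever faces a distorted decision with probability at most $\Delta/\lambda_g^Q$. Couple his career with a benchmark career that has the same shocks and review draws. The two agree unless he faces a distorted decision. In any case their payoffs differ by at most $K$. $\square$

### A.2 The employer's problem

A *node* $h$ is a history that ends with the arrival of a candidate. Let $h0$ and $h1$ be the histories after rejecting and hiring him. Let $r(h)$ be the bias against him, and put $v_h(\theta)=\mathbb E(X-\theta)^+$. The function $v_h$ is 1-Lipschitz.

Let $V$ be the optimal continuation value, with payments settled at exit. By backward induction, the employer hires if and only if $X\ge\theta(h)$, where

$$\theta(h)=r(h)+V(h0)-V(h1),\qquad V(h)=V(h0)+v_h(\theta(h)). \tag{A.1}$$

Ties have probability zero, so optimal play is unique. Subscripts $N$ and $D$ refer to optimal play by the two types, and $\mathbb E^\circ$ refers to fair play.

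## B Proofs from Section 3

Put $U=V_N-V_D$, and let $r(h)$ denote the bias of type $D$. By (A.1),

$$\theta_D(h)-\theta_N(h)=r(h)+U(h1)-U(h0). \tag{B.1}$$

Let $\Delta_e(h)$ be the expected number of distorted decisions of type $e$ from history $h$ onwards, and let $\Delta_e$ be its value at birth. Both types have positive mass, so it suffices to bound $\Delta_N+\Delta_D$ from below.

**Proof of Theorem 1.** Let $h$ be a node whose candidate is a minority worker of age one. Then $r(h)=r_0$, the largest bias.

The rule is passive, so fair play incurs the same expected future bias cost $\Gamma^\circ$ after $h0$ as after $h1$. Each distorted decision changes that cost by at most $r_0$. Lemma D.3 gives

$$U(h1)\ge\Gamma^\circ-r_0\Delta_D(h1),\qquad U(h0)\le\Gamma^\circ+r_0\Delta_N(h0).$$

Substituting in (B.1),

$$\theta_D(h)-\theta_N(h)\ge r_0\big(1-\Delta_D(h1)-\Delta_N(h0)\big). \tag{B.2}$$

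Let $\zeta=\min\{r_0/4,\ \underline p/(2C_0)\}$. If either threshold has absolute value at least $\zeta$, then by (3) that type distorts the current decision with probability at least $c_0\zeta$. Otherwise each type takes each action with probability at least $\underline p/2$, and (B.2) gives $\Delta_D(h1)+\Delta_N(h0)\ge1/2$. In both cases,

$$\Delta_N(h)+\Delta_D(h)\ge c':=\min\{c_0\zeta,\ \underline p/4\}.$$

Run the two types with the same lotteries, candidates and shocks, up to the first minority candidate of age one. Either one type has already distorted a decision, or both are at the same node. Hence $\Delta_N+\Delta_D\ge c'\chi$, where $\chi$ is the probability of ever meeting such a candidate.

The expected number of these meetings is $\rho$, so $\chi\ge\rho/K$. Under UM, $\chi=1-(1-\rho/K)^K\ge1-e^{-\rho}$. $\square$

**Proof of Theorem 2.** We may assume that $\Delta_N,\Delta_D\le\rho\underline p/(4K)$, since otherwise the bound holds.

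Under a common realization of lotteries and shocks, the path of type $e$ differs from the fair path with probability at most $\Delta_e$. On average, employers meet $\rho$ minority workers of age one. Fair play therefore meets at least $\rho/2$ of them in expectation and hires at least $\rho\underline p/2$. It follows that type $D$ hires at least $\rho\underline p/4$. By Lemma D.3,

$$U(\emptyset)\ge c':=r_0\rho\underline p/4.$$

By (A.1), $U(h)-U(h0)\le|\theta_D(h)-\theta_N(h)|$. Also $U=0$ at exit. Let $\mathbb E^{\rm rej}$ refer to the strategy that rejects everybody. Telescoping along its path gives

$$\mathbb E^{\rm rej}\sum_t|\theta_D(h_t)-\theta_N(h_t)|\ge c'.$$

Lemma D.3 gives $0\le U\le K$, so (B.1) implies $|\theta_D-\theta_N|\le K+1$. Hence

$$|\theta_D-\theta_N|\le(K+1)\sum_{e\in\{N,D\}}\min\{|\theta_e|,1\}.$$

Fair play rejects each candidate with probability at least $\underline p$. It therefore reaches every node with at least $\underline p^{K}$ times the probability that the rejecting strategy does. Lemma D.2 now yields

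$$\Delta_N+\Delta_D\ge\frac{c_0c'\,\underline p^{K}}{K(K+1)}\ge e^{-CK}.\qquad\square$$

## C Proofs from Section 4

**Proof of Lemma 2.** Let $n(t)$ be the segment scheduled for period $t$, let $t_i$ be the first period of block $i$, and put $\bar r=\max_nr_n$. The pairs $(n(t),X_t)$ are independent across periods and do not depend on the employer's decisions. We may therefore compare all strategies on one realization.

*Step 1: a typical event.* Put $Y_t=\min\{X_t^+,r_{n(t)}\}\in[0,\bar r]$. Let $E$ be the event that, for every block $i$:

- (a) block $i$ contains at least $M_i$ nonnegative values;
- (b) $\sum_{t\ge t_i}Y_t\ge\sum_{n\ge i}r_nM_n+s\bar rK/2$.

The mean of the count in (a) exceeds $M_i$ by at least $(\rho'-\rho)\underline p\,\underline wK-2$.

For (b), note that $\kappa_n\le p_n$, and that $M_n\le\rho'p_nw_nK$ for large $K$. By (4),

$$\begin{aligned}
\mathbb E\sum_{t\ge t_i}Y_t&=K\sum_nw_nr_n\kappa_n-\sum_{n<i}\ell_nr_n\kappa_n\\
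&\ge s\bar rK+\rho'K\sum_{n\ge i}w_nr_np_n\ \ge\ s\bar rK+\sum_{n\ge i}r_nM_n.
\end{aligned}$$

There are at most $1/\underline w$ blocks. Lemma D.1(i) gives $\mathbb P(E^c)\le e^{-2c'K}$ for some $c'>0$ and all large $K$.

If $\bar r=0$, then (b) is trivial, fair play is optimal, and (a) completes the proof. Assume from now on that $\bar r>0$.

*Step 2: fair play is optimal in hindsight on $E$.* By (a), fair play meets all targets. It earns

$$\Pi=\sum_tX_t^+-\sum_nr_nM_n.$$

Any sequence of decisions that meets all targets hires exactly $M_n$ minority workers from segment $n$. It earns $\Pi$ minus the sum of $|X_t|$ over its distorted decisions.

A sequence that first misses a target in block $i$ sees only minority candidates from period $t_i$ onwards. Since $(X_t-r_{n(t)})^+=X_t^+-Y_t$, property (b) bounds its earnings by

$$\sum_tX_t^+-\sum_{n<i}r_nM_n-\sum_{t\ge t_i}Y_t\ \le\ \Pi-s\bar rK/2.$$

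*Step 3: from payoffs to decisions.* Let $\zeta=e^{-c'K}$, which is at most $sK/2$ for large $K$. Let $E'$ be the event that $|X_t|\ge\zeta\bar r$ for all $t$. Its complement has probability at most $2\bar fK\zeta$. Let $F$ be the event that optimal play makes a distorted decision.

Compare optimal play with fair play. On $E$ it earns no more, and on $E\cap E'\cap F$ it earns at least $\zeta\bar r$ less. On $E^c$ it earns at most $\bar rK$ more, because fair play always earns at least $\sum_tX_t^+-\bar rK$. Optimality therefore forces

$$\zeta\,\mathbb P(E\cap E'\cap F)\le K\,\mathbb P(E^c).$$

Hence $\mathbb P(F\cup E^c)\le(K+2\bar fK+1)e^{-c'K}$. Outside $F\cup E^c$, she plays fairly and meets every target. $\square$

**Proof of Lemma 3.** For every segment, $\kappa_n\ge\mathbb P(X>r_n)\ge p_n-\bar fr_n$. Therefore

$$\kappa_n-\rho'p_n\ge(1-\rho')\underline p-\bar fr_n. \tag{C.1}$$

Choose $n_0$ so large that $\bar fG_0/(n_0+N_0)\le(1-\rho')\underline p/2$ and

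$$\frac{(1-\rho')\underline p}{2}\sum_{n=0}^{n_0}\frac1{n+N_0}-\frac{\bar fG_0}{\eta\underline p}\sum_{n=0}^\infty\frac1{(n+N_0)^2}\ge1. \tag{C.2}$$

By (C.1), each pool with a single segment $n>n_0$ satisfies (4) with $s=(1-\rho')\underline p/2$.

Consider the first pool. In each period, a benchmark worker gains a review with conditional probability at least $\eta\underline p$. He spends at most $1/(\eta\underline p)$ periods in expectation at each review count. He also visits every count up to $n_0$ with probability tending to one. For large $K$, this gives

$$\tfrac12\le\pi_n\le\frac1{\eta\underline p}\qquad(n\le n_0).$$

Thus $\pi(\mathcal P)\le(n_0+1)/(\eta\underline p)$ and $w_n\ge\eta\underline p/(2n_0+2)$.

Put $b=(1-\beta)G_0=N_0\max_nr_n$. By (C.1), (C.2) and $b\le G_0$,

$$\sum_{n\le n_0}\pi_nr_n(\kappa_n-\rho'p_n)\ge b.$$

Dividing by $\pi(\mathcal P)$ gives (4) with $s=N_0\eta\underline p/(n_0+1)$. Take the smaller of the two values of $s$. $\square$

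**Proof of Theorem 3.** The referral rule of a pool is fixed in advance, so it determines the optimal play of the pool's employers. We must show that the promised referrals can be supplied.

Call an employer's life *regular* if she plays fairly and meets all targets. By Lemmas 2 and 3, a pool employer's life is regular with probability at least $1-e^{-c'K}$. The constants here and in Steps 1 and 2 are uniform over pools, bias levels and $\varepsilon\le1/(4K)$.

*Step 1: demand.* Extend the values in block $n$ to an infinite i.i.d. sequence. Let $\tau_n$ be the number of draws needed to obtain $M_n$ nonnegative values. Then $\mathbb E\tau_n=\rho w_nK$ and $\mathbb E\tau_n^2=O(K^2)$.

In a regular life, the number of minority referrals from segment $n$ equals $\tau_n$. By Cauchy–Schwarz, its expectation is $\rho w_nK+O(Ke^{-c'K/2})$. The expected number of all referrals from that segment is exactly $w_nK$.

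Within a segment, the record is drawn independently of the group. Let $\nu(\Omega,g)$ be the per-period demand of pool employers. For large $K$ and some $c_2>0$,

$$e^{-\varepsilon'}\le\frac{\nu(\Omega,g)}{\rho_g\pi(\Omega)}\le e^{\varepsilon'},\qquad\text{where }\varepsilon'=e^{-c_2K}. \tag{C.3}$$

*Step 2: transitions.* Among pool referrals with a given segment and group, the fraction of distorted decisions is $O(e^{-c'K})$. By the lower bound in (3), the average of $\min\{|\theta|,1\}$ over these referrals is also $O(e^{-c'K})$.

The threshold depends on the current record only through its segment. By the upper bound in (3), the distortion probability is therefore $O(e^{-c'K})$ conditional on each individual record, however rare. Given a worker's record and group, his employer is independent of his skill.

By Assumption 1, every possible outcome $\omega$ of a meeting has benchmark probability bounded below, for each record and skill. (When $\eta=1$, a hire without a review is impossible in both markets.) After decreasing $c_2$, each outcome probability of a worker with given $(\Omega,g,Q)$ who meets a pool employer is within a factor $e^{\pm\varepsilon'}$ of its benchmark value.

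*Step 3: clearing.* Set $\varepsilon=e^{-c_2K/2}$. For large $K$, we have $(2K+1)\varepsilon'\le\varepsilon\le1/(4K)$. We show by induction on age that the supply of non-reserve workers covers demand.

At age one, supply is $\rho_g$ and demand is at most $\rho_g(1-\varepsilon)e^{\varepsilon'}\le\rho_g$.

Suppose that demand is met through age $k$. A non-reserve worker of age $k$ has met only pool employers. Selection for those meetings was independent of his skill, given his record and group. By Step 2, the odds of $H$ against $L$ given $(\Omega,g)$ are within a factor $e^{\pm2(k-1)\varepsilon'}$ of the benchmark odds.

His next outcome is therefore $\omega$ with probability at least $e^{-(2k-1)\varepsilon'}\mu^\circ(\Omega\omega)/\mu^\circ(\Omega)$. By (C.3), supply at $(\Omega\omega,g)$ is at least

$$\rho_g(1-k\varepsilon)\,\mu^\circ(\Omega\omega)\,e^{-2k\varepsilon'}.$$

Demand there is at most

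$$\rho_g\big(1-(k+1)\varepsilon\big)\mu^\circ(\Omega\omega)\,e^{\varepsilon'}\le\rho_g(1-k\varepsilon)\,\mu^\circ(\Omega\omega)\,e^{\varepsilon'-\varepsilon}.$$

This does not exceed supply, which completes the induction.

*Step 4: conclusion.* The two sides have equal total mass, so the reserve workers and reserve employers also have equal mass. Referrals in the reserve are passive, so its employers act myopically. All masses are now determined recursively by age. This proves existence and uniqueness.

The reserve receives a fraction $(K+1)\varepsilon/2\le K\varepsilon$ of employers. Hence

$$\Delta\le Ke^{-c'K}+K^2\varepsilon.$$

Lemma 1 gives the welfare bounds, for a sufficiently small $c>0$. $\square$

## D Auxiliary Lemmas

**Lemma D.1** ([14]; Theorem 11.1.4 in [8]).

*(i) If $S$ is a sum of at most $K$ independent variables in $[0,1]$, then $\mathbb P(S\le\mathbb ES-x)\le e^{-2x^2/K}$ for $x\ge0$.*

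*(ii) If $S\sim\mathrm{Bin}(T,p)$, then $\mathbb P(S\le aT)\le e^{-T\,\mathrm{KL}(a,p)}$ for $0\le a\le p$. Moreover, $\mathbb P(S=i)\ge e^{-T\,\mathrm{KL}(i/T,p)}/(T+1)$ for integers $0\le i\le T$.*

**Lemma D.2.** *An employer who uses thresholds $\theta(\cdot)$ makes, in expectation, at least*

$$\frac{c_0}{K}\,\mathbb E^\circ\sum_t\min\{|\theta(h_t)|,1\}$$

*distorted decisions.*

*Proof.* Her path agrees with the fair path until the first period in which $X_t$ lies between $0$ and $\theta(h_t)$. She distorts a decision whenever the fair path contains such a period. The probability of this union of $K$ events is at least their average probability. Apply (3). $\square$

**Lemma D.3.** *At any history, let $\Gamma$ be the sum of type $D$'s biases over all hires still to be made. With arbitrary payments, $\mathbb E_D\Gamma\le V_N-V_D\le\mathbb E_N\Gamma$ at that history.*

*Proof.* By copying type $D$, type $N$ earns $V_D+\mathbb E_D\Gamma$. By copying type $N$, type $D$ earns $V_N-\mathbb E_N\Gamma$. Neither deviation is profitable. $\square$

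## E Proofs from Section 5

### E.1 Taste-based social bias

**Proof of Theorem 4.** Write $v(\theta)=\mathbb E(X-\theta)^+$, so that $v(r)=v(0)-r\kappa$. The employer can always act myopically. With $t$ periods left, every rule therefore gives

$$t\,v(r)\le V\le t\,v(0). \tag{E.1}$$

Under a balanced rule she makes at least $\rho pK-2-\Delta$ minority hires in expectation. Hence

$$V(\emptyset)\le Kv(0)-r(\rho pK-2-\Delta). \tag{E.2}$$

Combining (E.1) and (E.2) proves (i).

*Lower bound in (ii).* We may assume that $\Delta\le1$. Fix $a\in(0,\rho p]$ and put

$$T=\Big\lceil K\,\frac{\kappa-\rho p}{\kappa-a}\Big\rceil\le K.$$

For a decision $m\in\{0,1\}$, (A.1) gives

$$V(hm)\le V(h)-v(0)+rm+2|\theta(h)|.$$

Fix a string of $T$ decisions with at most $aT-4$ hires. Sum this inequality along the string and average over the platform's lotteries. By (E.1) and (E.2),

$$2\,\mathbb E\sum_{t\le T}|\theta(h_t)|\ge r\big[\rho pK-3-(aT-4)-\kappa(K-T)\big]\ge r.$$

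Under fair play, the decisions are i.i.d. Bernoulli$(p)$ and independent of the platform's random seed. Also $|\theta|\le r(K+1)$, by (A.1) and (E.1). Lemma D.2 yields

$$\Delta\ge\frac{c_0\,r}{2K\,(1+r(K+1))}\ \mathbb P\big(\mathrm{Bin}(T,p)\le aT-4\big).$$

Apply Lemma D.1(ii) and optimize over $a$, using continuity at $a=0$. This gives $\Delta_K^*\ge e^{-(I+o(1))K}$.

*Upper bound in (ii).* Use the stated rule. Let the state $(t,j)$ mean that $t$ periods remain and $j$ minority hires are outstanding. Put

$$\Phi(t,j)=V(t,j)-tv(0)+rj.$$

Let $\psi(t,j)$ be the probability that optimal play from $(t,j)$ misses the target. With $Y_i=\min\{X_i^+,r\}$, we have

$$0\le\Phi(t,j)\le rj\,\psi(t,j),\qquad \Phi(t,j)\le rj\,\mathbb P\Big(\sum_{i\le t}Y_i<rj\Big). \tag{E.3}$$

The lower bound holds because fair play earns at least $tv(0)-rj$. For the upper bounds, a path that meets the target earns at most $\sum X_i^+-rj$. A path that misses it sees only minority candidates and earns at most $\sum X_i^+-\sum Y_i$.

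By (A.1), the threshold is zero when $j=0$. For $j\ge1$ it is

$$\theta(t,j)=\Phi(t-1,j)-\Phi(t-1,j-1).$$

Fix $\zeta>0$ such that $y:=\rho p+2\zeta<\kappa$. Call a state *safe* if $j=0$ or $j\le\kappa t-\zeta K$. For large $K$, the initial state is safe. By (E.3) and Lemma D.1(i), every safe state has $|\theta|\le rKe^{-\zeta^2K}$.

Until the first unsafe state, each string of decisions therefore has at most twice its probability under i.i.d. Bernoulli$(p)$ decisions. If that state is reached after $T$ periods, the number of hires so far is at most $yK-\kappa(K-T)$.

Write this last quantity as $aT$. Then $T=K(\kappa-y)/(\kappa-a)$ and $a\le y$, and the event is impossible if $a<0$. Let $\chi$ be the probability of ever reaching an unsafe state. By Lemma D.1(ii),

$$\chi\le2Ke^{-KI(y)},\qquad I(y)=\min_{0\le a\le y}\frac{\kappa-y}{\kappa-a}\,\mathrm{KL}(a,p).$$

Decisions from the first unsafe state onwards contribute at most $K\chi$ to $\Delta$. At a safe state with $j\ge1$, both actions have probability bounded below. By (3) and (E.3), the distortion probability there is at most

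$$C_0rK\big[\psi(t-1,j)+\psi(t-1,j-1)\big]\le CK\psi(t,j).$$

In each period, the expectation of $\psi$ at the current state equals the probability of missing the target. This is at most $\chi$, because the states $(0,j)$ with $j\ge1$ are unsafe. Thus $\Delta=O(K^2\chi)$. Letting $\zeta\to0$ gives the exponent $I$, by continuity of $I(y)$.

Finally, optimal and fair play agree except with probability at most $\Delta$. The expected number of minority referrals is therefore $\lceil\rho pK\rceil/p+o(1)$. The rule is balanced for large $K$. $\square$

### E.2 Like-for-like matching

**Proof of Theorem 5.** Fix a record. Let $w$ be the probability that a fresh draw with this record is a minority worker. Fix a type with bias $r$ at this record and discount factor $\gamma$. Let $F$ be its distribution function of $X$, and put $v(\theta)=\mathbb E(X-\theta)^+$.

*Step 1: thresholds.* Let $V_g(t)$ be her value with $t$ periods left and a candidate from group $g$. Put $\bar V=wV_B+(1-w)V_A$. Then

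$$\theta_g(t)=r\mathbf 1_{\{g=B\}}+\gamma\big(V_g(t-1)-\bar V(t-1)\big),\qquad V_g(t)=\gamma V_g(t-1)+v(\theta_g(t)).$$

Set $u_t=\theta_B(t)-\theta_A(t)$. The first equation gives

$$\theta_A(t)=wr-wu_t,\qquad\theta_B(t)=wr+(1-w)u_t. \tag{E.4}$$

Since $v'=-(1-F)$, the second gives $u_1=r$ and

$$u_{t+1}=(1-\gamma)r+\gamma\int_{\theta_A(t)}^{\theta_B(t)}F(x)\,dx.$$

By induction, $u_t$ and both thresholds lie between $0$ and $r$. On that interval $F\le1-\underline p$. Therefore $|u_{t+1}|\le(1-\gamma)R+(1-\underline p)|u_t|$, and

$$\frac1K\sum_t|u_t|\le\frac R{\underline p}\Big(\frac1K+1-\gamma\Big). \tag{E.5}$$

*Step 2: exposure.* Let $z_i$ be the probability that her $i$-th candidate is a minority worker. Let $a_A,a_B\ge\underline p$ be her hiring probabilities in that period. Then $z_1=w$ and

$$z_{i+1}-w=(z_i-w)\big(1-wa_A-(1-w)a_B\big)+w(1-w)(a_A-a_B).$$

Since $|a_A-a_B|\le\bar f|u_{K+1-i}|$, summation gives

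$$\sum_i|z_i-w|\le w(1-w)\frac{\bar f}{\underline p}\sum_t|u_t|. \tag{E.6}$$

*Step 3: existence.* Let $\bar z(w)$ be the average of $z_i$ over types and ages. The market for this record clears exactly when $\bar z(w)$ equals the minority share of its workers. The function $\bar z$ is continuous, with $\bar z(0)=0$ and $\bar z(1)=1$. A clearing value of $w$ therefore exists.

The masses of workers of age $k+1$ depend only on the markets for records of age at most $k$. Choosing clearing values in order of age constructs a steady state.

*Step 4: the gap.* Take any steady-state equilibrium and put $\alpha=1/K+\mathbb E[1-\gamma]$. If minority workers with the given record are present, then $w>0$.

The type and age of such a worker's employer have density $z/\bar z$ with respect to the population law. By (E.5) and (E.6),

$$\mathbb E|z/\bar z-1|\le2\,\mathbb E|z/w-1|=O(\alpha).$$

The same bound holds for majority workers, with $1-z$ and $1-w$ in place of $z$ and $w$.

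Define a reference meeting at this record as follows. A type is drawn from the population and uses the threshold $wr$ for either group. By the preceding bound, (E.4) and (E.5), a worker's outcome is within $O(\alpha)$ of the reference outcome in total variation. This holds uniformly over records, groups and skills.

His first $k$ outcomes can therefore be coupled with those of a group-independent reference career, with failure probability $O(k\alpha)$. Summing over ages,

$$|d(Q,K)|\le C\alpha\sum_{k\ge1}k\,\delta^{k-1}=\frac{C\alpha}{(1-\delta)^2}.\qquad\square$$

## References

[1] Alessandro Arlotto and Itai Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9, 3.

[2] Ian Ball and Deniz Kattwinkel. 2023. Quota mechanisms: Finite-sample optimality and robustness. Working paper.

[3] Gary S. Becker. 1957. *The Economics of Discrimination*. University of Chicago Press.

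[4] J. Aislinn Bohren, Alex Imas, and Michael Rosenberg. 2019. The dynamics of discrimination: Theory and evidence. *American Economic Review* 109, 10.

[5] L. Elisa Celis, Anay Mehrotra, and Nisheeth K. Vishnoi. 2020. Interventions for ranking in the presence of implicit bias. In *Conference on Fairness, Accountability, and Transparency*.

[6] Yeon-Koo Che, Kyungmin Kim, and Weijie Zhong. 2020. Statistical discrimination in ratings-guided markets. arXiv:2004.11531.

[7] Stephen Coate and Glenn C. Loury. 1993. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review* 83, 5.

[8] Thomas M. Cover and Joy A. Thomas. 2006. *Elements of Information Theory*, 2nd edition. Wiley.

[9] Ruomeng Cui, Jun Li, and Dennis J. Zhang. 2020. Reducing discrimination with reviews in the sharing economy: Evidence from field experiments on Airbnb. *Management Science* 66, 3.

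[10] Benjamin Edelman, Michael Luca, and Dan Svirsky. 2017. Racial discrimination in the sharing economy: Evidence from a field experiment. *American Economic Journal: Applied Economics* 9, 2.

[11] Daniel Fershtman and Alessandro Pavan. 2021. "Soft" affirmative action and minority recruitment. *American Economic Review: Insights* 3, 1.

[12] Alexander Frankel. 2014. Aligned delegation. *American Economic Review* 104, 1.

[13] Alexander Frankel. 2016. Discounted quotas. *Journal of Economic Theory* 166.

[14] Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 301.

[15] Lily Hu and Yiling Chen. 2018. A short-term intervention for long-term fairness in the labor market. In *The Web Conference*.

[16] Matthew O. Jackson and Hugo F. Sonnenschein. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75, 1.

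[17] Ramesh Johari, Vijay Kamble, and Yash Kanoria. 2021. Matching while learning. *Operations Research* 69, 2.

[18] Jon Kleinberg and Manish Raghavan. 2018. Selection problems in the presence of implicit bias. In *Innovations in Theoretical Computer Science*.

[19] Xavier Lambin and Emil Palikot. 2026. Fighting discrimination with reputation: The case of online platforms. arXiv:2607.05627.

[20] John J. McCall. 1970. Economics of information and job search. *Quarterly Journal of Economics* 84, 1.

[21] Faidra Monachou and Itai Ashlagi. 2019. Discrimination in online markets: Effects of social bias on learning from reviews and policy design. In *Advances in Neural Information Processing Systems* 32, with supplementary material.

[22] Martin Smit and Fernando P. Santos. 2026. Fairness dynamics in digital economy platforms with biased ratings. In *International Conference on Autonomous Agents and Multiagent Systems*. arXiv:2602.16695.
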